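# From Exact Ranks to Approximate Probabilities in Networks with Loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-of-magnitude probabilities can be propagated through a causal network in linear time by ignoring its loops. We study monotone networks driven by independent faults. We prove that if this propagation gives the correct rank of a query for all prior ranks, then the numerical probability of the query can be approximated to any relative accuracy, for all numerical priors. The running time is polynomial for noisy-OR networks whose links share causes in an arbitrary pattern, and quasi-polynomial for all monotone networks. Thus every (min,+) dynamic program for finding a cheapest member of a set family yields an approximation scheme for the probability that a random set contains a member. The polynomial case includes both two-terminal reliability and counting the words of a nondeterministic automaton. The hypothesis is sharp: approximation is NP-hard if the propagated ranks are only correct within a factor $1+1/k$.

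## 1 Introduction

The kappa calculus [19] replaces a probability by its order of magnitude in a small parameter $\epsilon$. Goldszmidt's algorithm *Predict* [8] propagates these ranks as though the parents of each node were unrelated, so loops cost it nothing. Goldszmidt asked what such a computation can tell us about real probabilities. He observed that ranks become poor estimates in large networks once $\epsilon$ is a real number. Accordingly, he and Darwiche [5] used them as heuristics for pruning algorithms that remain exponential in the worst case.

The question matters most for rare events. Stochastic simulation seldom sees them, and estimating them with small relative error is NP-hard in general [4].

We give an answer for monotone networks. Call a query *exact* if ignoring loops yields its correct rank, whatever the ranks of the faults. Exactness says nothing about numerical priors, treewidth, or the number of explanations. We show that it nevertheless makes the numerical problem tractable.

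- For *path networks*, an exact query has a fully polynomial randomized approximation scheme (FPRAS), and the posterior given the query can be sampled (Theorems 1 and 2).
- For all monotone networks, an exact query has a quasi-polynomial scheme. Without exactness, the algorithm returns a value between the probability of the query and the probability that it has an explanation using no fault twice (Theorem 3).
- Nearly correct ranks give no such guarantee (Theorem 4).

Exact networks are the semantically read-once circuits of Jukna [13], who proved that they have the same power as tropical (min,+) circuits. Approximation schemes were known for two special kinds. In the first, *no* explanation repeats a variable. These include automata, handled by Arenas, Croquevielle, Jayaram and Riveros [1], and decomposable circuits, for which Meel and de Colnet [16] improved the quasi-polynomial scheme of Gore et al. [9] to an FPRAS. In the second, each variable belongs to one link of a graph. This is two-terminal reliability, solved for acyclic graphs in [7] and for all graphs by Feng, Fu and Guo [6]; see also [3]. We need neither restriction, and we know of no earlier scheme that assumes exactness alone. We do not obtain polynomial time for every exact network, and the specialized algorithms are faster on their own classes.

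Section 2 defines the networks and characterizes exactness. Section 3 presents the polynomial algorithm and proves its soundness and completeness. Section 4 treats general networks and the hardness result. Section 5 discusses what remains open.

## 2 Ranks, Explanations, and Fault Networks

A *fault network* is a directed acyclic graph. Its roots are the constant true node $\top$ and independent binary *faults* $x_1,\dots,x_n$ with rational priors $p_i\in(0,1)$. Every other node is the AND of two parents or the OR of any number of parents. Noisy-OR and noisy-AND families are represented by making their noise variables roots. We write $s$ for the input length, including the priors.

A *world* is the set $\omega\subseteq\{1,\dots,n\}$ of faults that occur, also viewed as a bit vector. We identify a node with the set of worlds in which it is true. This event is *increasing*, that is, closed under supersets.

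An *explanation* of a node is a tree obtained by expanding the node backwards, choosing one parent at each OR and both parents at each AND. Its *length* is the number of fault occurrences at its leaves. It *holds* in $\omega$ if all these faults belong to $\omega$, and it is *proper* if no fault occurs twice. A node $t$ is true exactly when one of its explanations holds. Let $t^\circ\subseteq t$ be the event that a proper explanation holds.

Give the occurrence of fault $i$ an integer rank $r_i\ge0$, and its absence rank zero. The true rank of $t$ is
$$\kappa(t)=\min_{\omega\in t}\sum_{i\in\omega}r_i .$$
The update in *Predict* [8, Eq. 2] adds the ranks of the parents and tests the result for zero. If we retain its value, the update becomes
$$\hat\kappa(\top)=0,\quad \hat\kappa(x_i)=r_i,\quad \hat\kappa(a\wedge b)=\hat\kappa(a)+\hat\kappa(b),\quad \hat\kappa(a\vee b)=\min\{\hat\kappa(a),\hat\kappa(b)\}.$$
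So $\hat\kappa(t)$ is the least total rank of an explanation, counting repetitions, and $\hat\kappa(t)\ge\kappa(t)$.

**Definition 1 (Exactness.)** *A node $t$ is* exact *if $\hat\kappa(t)=\kappa(t)$ for every choice of $r_1,\dots,r_n$. A world in $t$ is* regular *if all the shortest explanations of $t$ that hold in it are proper.*

Nothing is required of the other nodes. A constant-free (min,+) circuit that finds the least weight of a member of a set family $\mathcal F$ is an exact network for the event that $\omega$ contains a member of $\mathcal F$. The next lemma is essentially Jukna's [13].

**Lemma 1** *The following are equivalent: (a) $t$ is exact; (b) every world in $t$ is regular; (c) $t^\circ=t$.*

*Proof.* Assume (a). Take a shortest explanation holding in $\omega$, with length $\ell$ and set of faults $M$. Assign rank 1 on $M$ and rank $\ell$ elsewhere. Then $\ell\le\hat\kappa(t)=\kappa(t)\le|M|$, so the explanation is proper. Clearly (b) implies (c). Under (c), a world of least rank contains a proper explanation, so $\hat\kappa(t)\le\kappa(t)$. ∎

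We use two classical inequalities for increasing events $A,B$ under a product distribution. Let $A\,\square\,B$ be the event that $\omega$ has two disjoint subsets, one in $A$ and one in $B$. Then
$$P(A\,\square\,B)\le P(A)P(B)\le P(A\cap B). \tag{1}$$
The first is due to van den Berg and Kesten [2], and the second to Harris [10].

### 2.1 Path Networks

A *path network* is a directed graph with a source $\top$ and $m$ arcs, each labelled by a fault. We write $(u,v,i)$ for an arc from $u$ to $v$ with label $i$. Each node other than $\top$ is defined by
$$v=\bigvee_{(u,v,i)}(u\wedge x_i).$$
Explanations of $v$ are walks from $\top$ to $v$. We allow directed cycles, which abbreviate a network expanded over time: $v$ is true when some walk to it has all its labels in $\omega$. We may assume that every node is reachable from $\top$, that no arc enters $\top$ or joins a node to itself, and that the query is not $\top$.

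When all labels are distinct, this is a noisy-OR network, and every node is exact. In general, one fault may label many arcs. For example, every monotone formula is a series-parallel path network.

Even for an exact query, the rank itself can be a poor estimate. A series of $k$ stages, each with two parallel faults of prior $\epsilon$, has rank $k$ and probability $(2\epsilon-\epsilon^2)^k$.

## 3 Predicting Rare Events

The algorithm *Refine*, shown in Figure 1, maintains a lower bound $I_v$ on the probability of each node of a path network. It raises the bound when a random walk visits the node more often than the bound can account for. Adjusting weights in this way follows Jerrum, Sinclair and Vigoda [12], and the first version of [6] applied that approach to reliability. The main new step is the proof of completeness.

Fix $0<\delta\le1/5$, and put
$$\lambda=\frac{\delta}{2m},\qquad T=\left\lceil\frac{2mn(n+1)(n+m)}{\lambda\delta^2}\right\rceil,\qquad z_\top=1,\qquad z_v=\frac{\lambda}{I_v}\quad(v\ne\top).$$
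A *state* is a pair $(v,\theta)$ with $\theta\in v$. Its weight is $W(v,\theta)=z_vP(\theta)$. One step of the Markov chain $Q$ selects uniformly among the $n$ faults and $m$ arcs.

- **Fault $j$.** At $(v,\theta)$, flip bit $j$ to obtain $\theta'$. If $\theta'\in v$, move to $(v,\theta')$ with probability $\min\{1,P(\theta')/P(\theta)\}$.
- **Arc $(u,v,i)$.** At $(u,\theta)$, move to $(v,\theta\cup\{i\})$ with probability $\min\{1,z_vp_i/z_u\}$. At $(v,\eta)$ with $i\in\eta$, redraw bit $i$ from its prior to obtain $\theta$. If $\theta\in u$, move to $(u,\theta)$ with probability $\min\{1,z_u/(z_vp_i)\}$.

In all other cases the state is unchanged. We call a move together with its reverse a *link*. Once the fault or arc is selected, the weight of a state times the probability of crossing a given link is the same in both directions. This *conductance* is
$$c=z_v\min\{P(\theta),P(\theta')\}\quad\text{or}\quad c=P(\theta)\min\{z_u,z_vp_i\}, \tag{2}$$
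respectively. Hence $Q$ is reversible with respect to $W$.

A *run* starts at $(\top,\theta)$ with $\theta$ drawn from $P$, and takes a number of steps chosen uniformly from $\{0,\dots,T-1\}$. Let $\mu$ be the distribution of its final state, and $\mu(v)$ the probability that it ends at node $v$.

> **PROCEDURE** *Refine*
>
> **Input:** A path network and an accuracy $\delta$.
>
> **Output:** A number $I_v$ for each node $v\neq\top$.
>
> 1. Set $I_v=\prod_i p_i$ for every $v\ne\top$.
> 2. Using independent runs, estimate every $\mu(v)$ to within $\delta\lambda$.
> 3. If no $v\neq\top$ has an estimate of at least $(1+2\delta)\lambda$, stop.
> 4. Choose such a $v$ and multiply $I_v$ by $1+\delta$. If $I_v>1$, report failure. Otherwise go to 2.
>
> **END** *Refine*

Figure 1: *Computing lower bounds on the probabilities in a path network.*

There are $O(m\delta^{-1}\log(2/\prod_i p_i))$ rounds. By Hoeffding's inequality, polynomially many runs per round make all the estimates accurate with probability at least $3/4$. We call such an execution *accurate*. Every execution takes time polynomial in $s$ and $1/\delta$.

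**Theorem 1 (Soundness.)** *On any path network, an accurate execution of Refine maintains $I_v\le P(v)$ for every $v\ne\top$.*

*Proof.* The bound holds initially, since $v$ is true when all faults occur. The starting distribution of a run has density 0 or 1 with respect to $W$. By reversibility, each step replaces a density $g$ by the average $Qg$. Thus
$$f=\mu/W\quad\text{satisfies}\quad 0\le f\le1, \tag{3}$$
and $\mu(v)\le\lambda P(v)/I_v$. We raise $I_v$ only when $\mu(v)\ge(1+\delta)\lambda$, and then $(1+\delta)I_v\le P(v)$. ∎

**Theorem 2 (Completeness.)** *Let $t$ be a node of a path network, and let $G\subseteq t$ be its set of regular worlds. An accurate execution of Refine ends with*
$$P(G)-5\delta P(t)\le I_t\le P(t).$$
*In particular, if $t$ is exact then $(1-5\delta)P(t)\le I_t\le P(t)$. In that case a run with the final weights ends at $t$ with probability at least $\lambda/2$. Conditional on doing so, its world is within total variation distance $2\delta$ of $P(\cdot\mid t)$.*

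To prove this, we route each regular world from $t$ back to $\top$ without overloading any link. As the route retreats, it must forget the faults that explained the abandoned part of the walk. Keeping them would leave an atypically faulty world. Redrawing them all can leave an atypically fault-free one. The next subsection removes the right amount.

### 3.1 Thinning a World

Let $O$ be a nonempty increasing event, and let $\omega\in O$. Put
$$q_j=P(x_j=1\mid O,\ \omega_{<j}).$$
Since $O$ is increasing, $q_j\ge p_j$. The *$O$-thinning* of $\omega$ is the random subset $\eta$ that retains each $j\in\omega$ independently with probability $p_j/q_j$. This is a discrete form of Knothe's coupling [15]. If $O$ does not depend on $x_j$, then bit $j$ is unchanged.

Write $K^O_{\le j}(\rho,\alpha)$ for the probability that $\eta_{\le j}=\alpha$. It depends on $\omega$ only through the prefix $\rho=\omega_{\le j}$. Write $K^O_{>j}(\omega,\beta)$ for the probability that $\eta_{>j}=\beta$.

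**Lemma 2** *For $0\le j\le n$,*
$$\sum_\rho P(\rho)P(O\mid\rho)\,K^O_{\le j}(\rho,\alpha)=P(O)P(\alpha), \tag{4}$$
$$\sum_{\sigma:\,(\rho,\sigma)\in O}P(\sigma)\,K^O_{>j}((\rho,\sigma),\beta)=P(O\mid\rho)P(\beta). \tag{5}$$

*Proof.* Draw $\omega$ from $P(\cdot\mid O)$ and thin it. Given $\omega_{<l}$ and $\eta_{<l}$, bit $l$ of $\eta$ equals 1 with probability $q_l\cdot p_l/q_l=p_l$. Hence $\eta$ has distribution $P$, which gives (4). For the same reason, $\eta_{>j}$ has its prior distribution given $\omega_{\le j}$, which gives (5). ∎

### 3.2 Routing Regular Worlds

For $\omega\in v$, let $R_v(\omega)$ be the set of labels on all the shortest walks from $\top$ to $v$ that hold in $\omega$. This set can be read from any subworld that retains it:
$$R_v(\omega)\subseteq\theta\subseteq\omega\quad\Longrightarrow\quad\theta\in v\ \text{ and }\ R_v(\theta)=R_v(\omega). \tag{6}$$
Indeed, all the shortest walks survive in $\theta$, and no new walk appears.

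For a set $R$ of faults, let $O(v,R)$ be the event that some walk from $v$ to $t$ holds and uses no label in $R$. It is increasing and does not depend on the faults in $R$. Since $v\cap O(v,R)\subseteq t$, inequality (1) gives
$$P(O(v,R))\le P(t)/P(v). \tag{7}$$

For each regular $\omega$, fix a shortest walk $\top=v_0,v_1,\dots,v_d=t$ that holds in $\omega$, with labels $i_1,\dots,i_d$. Let $R_k=R_{v_k}(\omega)$. Any shortest walk to $v_k$, followed by the remaining arcs of the fixed walk, is a shortest walk to $t$ and is therefore proper. It follows that $d\le n$ and
$$R_{k-1}\cup\{i_k\}\subseteq R_k,\qquad i_k\notin R_{k-1},\qquad\omega\in O(v_k,R_k). \tag{8}$$
This is our only use of regularity.

Let $\eta^k$ be the $O(v_k,R_k)$-thinning of $\omega$, drawn independently for each $k$. Then $R_k\subseteq\eta^k\subseteq\omega$. Also $\eta^d=\omega$, because $O(t,R_d)$ is certain.

The *route* of $\omega$ visits $(v_d,\eta^d),\dots,(v_0,\eta^0)$. To pass from $(v_k,\eta^k)$ to $(v_{k-1},\eta^{k-1})$, redraw bit $i_k$ of $\eta^k$ from its prior, obtaining $\zeta$. Then visit the states $(v_{k-1},\zeta^j)$, where
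$$\zeta^j=(\eta^{k-1}_{\le j},\ \zeta_{>j}),\qquad j=0,\dots,n.$$
By (8), each $\zeta^j$ lies between $R_{k-1}$ and $\omega$, so these states exist. The first transition crosses an arc link. Each later one crosses a fault link or stays in place. A route therefore crosses at most $n(n+1)$ links.

Give the route of $\omega$ mass $P(\omega)/P(t)$. The total mass is $P(G)/P(t)\le1$. All masses below are averaged over the random choices in the routes.

**Lemma 3** *Fix an arc $e=(u,v,i)$, an index $j$ and a world $\theta\in u$. The mass of routes that use $e$ and have $\zeta^j=\theta$ at that stage is at most $P(\theta)/P(u)$. For $j=0$ it is also at most $p_iP(\theta)/P(v)$.*

*Proof.* By (6), every contributing $\omega$ has $R_u(\omega)=R_u(\theta)$. Call this set $R$ and put $O=O(u,R)$. The event $O$ is determined by $\theta$.

Fix a prefix $\rho=\omega_{\le j}$ of some contributing world. The probability that the thinning for $u$ has prefix $\theta_{\le j}$ is $K^O_{\le j}(\rho,\theta_{\le j})$.

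Now let $\eta$ be the independent thinning for $v$. If $\zeta_{>j}=\theta_{>j}$, then
$$(\rho,\theta_{>j})\cup\{i\}=(\omega_{\le j},\eta_{>j}),$$
and this world lies between $R_v(\omega)$ and $\omega$. By (6) again, $R'=R_v(\omega)$ is determined by $\rho$ and $\theta$. So is $O'=O(v,R')$. By (8), we have $R\cup\{i\}\subseteq R'$ and $i\notin R$. Hence $O'$ does not depend on $x_i$, and $O'\cap x_i\subseteq O$.

We next sum $P(\sigma)\Pr[\zeta_{>j}=\theta_{>j}]$ over the contributing suffixes $\sigma=\omega_{>j}$, using (5) for $O'$.

- If $i\le j$, the sum is at most $P(O'\mid\rho)P(\theta_{>j})$, and $\rho$ contains $i$.
- If $i>j$, we need $\eta_{>j}=\theta_{>j}\cup\{i\}$, and the redrawn bit must equal $\theta_i$. The sum is at most
$$P(O'\mid\rho)\,P(\theta_{>j}\cup\{i\})\,P(x_i=\theta_i)=P(O'\mid\rho)\,p_i\,P(\theta_{>j}).$$

In both cases the bound equals $P(O'\cap x_i\mid\rho)P(\theta_{>j})$, which is at most $P(O\mid\rho)P(\theta_{>j})$. Summing over $\rho$ and using (4), the mass is at most
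$$\frac{P(\theta_{>j})}{P(t)}\sum_\rho P(\rho)P(O\mid\rho)K^O_{\le j}(\rho,\theta_{\le j})=\frac{P(\theta)P(O)}{P(t)}.$$
The first claim follows from (7). For $j=0$ the prefix is empty, and the second case bounds the mass by $P(O')p_iP(\theta)/P(t)$. Applying (7) to $O'$ gives the second claim. ∎

*Proof of Theorem 2.* Consider the final weights. By Theorem 1, $z_v\ge\lambda/P(v)$ for every node, including $\top$. Let $F(L)$ be the total mass crossing a link $L$.

For an arc link, the two bounds of Lemma 3 and (2) give $F(L)\le c(L)/\lambda$. For a fault link at $u$ that flips bit $j$, let $\theta$ be the less probable of its two worlds. A route crossing it has $\zeta^{j-1}=\theta$ or $\zeta^j=\theta$ for one of at most $m$ arcs. Thus every link satisfies
$$F(L)\le\frac{2m}{\lambda}\,c(L). \tag{9}$$

Let $f$ be the density in (3), and let $\Delta f(L)$ be its difference across $L$. Let $\mu_\tau$ be the distribution after $\tau$ steps. Reversibility gives $W\cdot(f-Qf)=(\mu_0-\mu_T)/T$, so
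$$\frac1{n+m}\sum_Lc(L)\,\Delta f(L)^2=\sum W\,f\,(f-Qf)=\frac1T\sum f\,(\mu_0-\mu_T)\le\frac1T,$$
where the unmarked sums range over states. By Cauchy–Schwarz, (9), and $\sum_LF(L)\le n(n+1)$,
$$\sum_LF(L)\,|\Delta f(L)|\le\Big(n(n+1)\cdot\frac{2m}{\lambda}\cdot\frac{n+m}{T}\Big)^{1/2}\le\delta. \tag{10}$$

The last world $\eta^0$ of a route is a thinning for $O(\top,\emptyset)=t$. By Lemma 2, the mass ending at $(\top,\theta)$ is at most $P(\theta)$. The algorithm has stopped, so $\mu(v)\le(1+3\delta)\lambda$ at each of the at most $m$ other nodes. Therefore
$$\sum_\theta P(\theta)\big(1-f(\top,\theta)\big)=1-\mu(\top)\le2m\lambda=\delta. \tag{11}$$

Telescoping $f$ along the routes and applying (10) and (11) yields
$$\sum_{\omega\in G}P(\omega)f(t,\omega)\ge P(G)-2\delta P(t). \tag{12}$$
The left side is at most $\mu(t)I_t/\lambda\le(1+3\delta)I_t\le I_t+3\delta P(t)$. This proves the estimate.

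If $t$ is exact, then $G=t$ by Lemma 1. By (12), $f(t,\cdot)$ has mean at least $1-2\delta$ under $P(\cdot\mid t)$. Since $f\le1$, reweighting this distribution by $f$ changes it by at most $2\delta$ in total variation. Finally, $\mu(t)\ge(1-2\delta)\lambda P(t)/I_t\ge\lambda/2$. ∎

### 3.3 Some Exact Networks

Distinct labels give two-terminal reliability. For an automaton, unroll $\ell$ steps and use one fault for each position and letter. If it accepts $A$ words of length $\ell$ and all $n$ priors equal $\epsilon$, then $A\epsilon^\ell(1-\epsilon)^n\le P(t)\le A\epsilon^\ell$. Taking $\epsilon=\delta/n$ approximates $A$. Theorem 2 thus recovers the approximability results of [6] and [1] with one proof.

For an example that satisfies neither earlier restriction, let the faults be the edges of an undirected graph, and let $t$ say that the resulting subgraph is not bipartite. A path network for $t$ records the initial vertex, current vertex and parity of a walk, and accepts odd closed walks. Each edge labels many arcs, and explanations can repeat edges. The query is exact because a shortest odd closed walk is a cycle.

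The theorem also covers bounded branching. The *Strahler number* of an explanation is 1 at a leaf and is unchanged at an OR. At an AND it is the larger of the two subtrees' numbers, plus one if they are equal.

**Corollary 1** *In a fault network, suppose every world in $t$ has a proper explanation with Strahler number at most $h$. Then $P(t)$ can be approximated to relative error $\delta$ in randomized time $s^{O(h)}\,\mathrm{poly}(1/\delta)$.*

*Proof.* Assume $t$ is not identically true. Build a graph whose nodes are stacks of at most $h$ network nodes, with source $(t)$ and the empty stack as query. Unlabelled arcs expand the top node, with either order allowed at an AND, or pop $\top$. Labelled arcs pop a fault. Every walk to the query describes an explanation. Every explanation with Strahler number at most $h$ arises, by expanding the subtree with the smaller number first. Eliminate unlabelled arcs by transitive closure. The resulting path network has the same query event and is exact by Lemma 1(c). ∎

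## 4 Approximate Inference in General Networks

We now drop both the path structure and exactness.

**Theorem 3** *For any fault network, query $t$ and $\delta\in(0,1]$, a randomized algorithm running in time $s^{O(\log (n+1))}\,\mathrm{poly}(1/\delta)$ returns $Z$ such that, with probability at least $3/4$,*
$$P(t^\circ)\le Z\le(1+\delta)P(t).$$
*If $t$ is exact, then $P(t)\le Z\le(1+\delta)P(t)$.*

Goldszmidt proposed *Predict* as a lookahead in Poole's search tree [8, 17]. We also use a lookahead that ignores a dependence, and inequalities (1) control its error on both sides. Alternating a balanced decomposition [11] with error reduction follows Gore et al. [9], where the factors are truly independent.

### 4.1 Search with a Lookahead

The next lemma adapts the error reduction of Sinclair and Jerrum [18] to a pair of events. It uses the splitting method of [14]. A *prefix* assigns values to $x_1,\dots,x_j$. In this subsection and the next, priors may equal 0 or 1, and we consider only prefixes of positive probability.

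**Lemma 4** *Let $A\subseteq B$ be events. Suppose we can test membership in $B$ and evaluate a function $U$ satisfying*
$$P(A\mid\rho)\le U(\rho)\le M\,P(B\mid\rho)$$
*for every prefix $\rho$. For $\delta,\gamma\in(0,1]$, using $\mathrm{poly}(s,M,1/\delta,\log(1/\gamma))$ operations and calls, we can find $Z$ with $P(A)\le Z\le(1+\delta)P(B)$, with probability at least $1-\gamma$.*

*Proof.* Put $a=\delta/5$ and $C=16(n+1)/a^3$. For a threshold $z$, let $V(\rho)=C\,P(\rho)U(\rho)/z$. We place tokens on the tree of prefixes. The root receives $V(\emptyset)$ tokens, and each token at $\rho$ produces $V(\rho')/V(\rho)$ tokens at each child $\rho'$. These numbers are independently rounded to adjacent integers, preserving their means. The expected number of tokens at $\rho$ is at most $V(\rho)$.

A token at a complete world $\omega\in B$ scores $P(\omega)/V(\omega)$. A trial *accepts* if the total score is at least $z$. It also accepts, and stops, as soon as the number of tokens would exceed $4(n+1)CM/a$. We analyze the process without this stop.

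Suppose $P(B)\le(1-a)z$. The expected score is at most $P(B)$, and the expected number of tokens is at most $(n+1)CM$. By Markov's inequality, the trial accepts with probability at most $1-a+a/4$.

Suppose $P(A)\ge(1+a)z$, and let $Y$ be the score from worlds in $A$. A token at $\rho$ contributes to $Y$, in expectation,
$$y(\rho)=P(\rho)P(A\mid\rho)/V(\rho)\le z/C.$$
This holds because $V$ is positive on every prefix that has positive probability of reaching $A$. In particular, $\mathbb EY=P(A)$. Reveal the process level by level. A rounded number has variance at most its mean, so
$$\operatorname{Var}Y\le\sum_{\rho:\,V(\rho)>0}V(\rho)y(\rho)^2\le(n+1)P(A)z/C.$$
Since $P(A)-z\ge aP(A)/2$, Chebyshev's inequality gives $\Pr[Y<z]\le4(n+1)/(Ca^2)=a/4$.

The two acceptance probabilities differ by at least $a/2$, so repeated trials distinguish the cases with any required confidence. Apply this test to $z=1,(1+a)^{-1},(1+a)^{-2},\dots$, until $z$ is below half the least positive probability of a world. If no threshold passes, then $P(A)=0$ and we return 0. Otherwise return $Z=(1+a)^2z$ for the largest $z$ that passes. Then
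$$P(A)\le Z\le\frac{(1+a)^2}{1-a}P(B)\le(1+\delta)P(B).\qquad∎$$

### 4.2 Ignoring One Dependence at a Time

*Proof of Theorem 3.* Let $t^\circ_d$ be the event that a proper explanation of length at most $d$ holds. We construct a procedure $E(t,d)$, for all networks and priors, whose value lies between $P(t^\circ_d)$ and $2P(t)$.

For $d=1$, return 1 if $t$ holds in the empty world. Otherwise return the probability that at least one fault $i$ with $\{i\}\in t$ occurs.

For $d\ge2$, put $d'=\lfloor2d/3\rfloor$. Let $t[g]$ denote the query in the network obtained by replacing node $g$ with $\top$. We claim that
$$t^\circ_d\subseteq\bigcup_g\ g^\circ_{d'}\,\square\,t[g]^\circ_{d'},\qquad g\cap t[g]\subseteq t. \tag{13}$$
The second inclusion holds because the replacement changes nothing when $g$ is true.

For the first, take a proper explanation of length at most $d$. If its length is at most $d'$, use $g=t$. Otherwise descend from its root, always into a longest subtree, until the length is at most $2d/3$. The subtree reached has length greater than $d/3$. Let $g$ be its root. Replacing every occurrence of $g$ by $\top$ leaves a proper explanation of $t[g]$ of length at most $d'$, which shares no fault with that subtree. This proves (13).

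Write $E_\rho$ for the procedure with priors conditioned on a prefix $\rho$, and define
$$U(\rho)=\sum_gE_\rho(g,d')\,E_\rho(t[g],d').$$
The conditioned distribution is still a product distribution. Hence (1) and (13) give
$$P(t^\circ_d\mid\rho)\le U(\rho)\le4s\,P(t\mid\rho).$$
Lemma 4 with accuracy 1 now supplies $E(t,d)$. At the top level we take $d=n$ and the requested accuracy $\delta$.

We store each value of $U$ when it is first computed, so all its values may be regarded as drawn in advance. A union bound over the fewer than $2^{n+1}$ prefixes increases the required $\log(1/\gamma)$ by only $O(n+\log s)$ per level. There are $O(\log(n+1))$ levels. Each call makes polynomially many calls on inputs that are no larger, and only the top call depends on $\delta$. ∎

### 4.3 Nearly Exact Ranks

**Theorem 4** *For every integer $k\ge1$, approximating $P(t)$ within a factor of 2 is NP-hard on path networks that satisfy $\hat\kappa(t)\le(1+1/k)\kappa(t)$ for all ranks.*

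*Proof.* Take a 3-CNF formula with $N\ge3$ literal occurrences. For each occurrence $o$ and each value $b\in\{0,1\}$ of its variable, create a block $B_{o,b}$ of $k$ faults. Let $t=g_1\wedge g_2$, where:

- $g_1$ says that each variable has a value $b$ such that *all* faults of $B_{o,b}$ occur, for each of its occurrences $o$;
- $g_2$ says that each clause has a satisfying choice of values for its three occurrences such that *some* fault occurs in each of the three corresponding blocks.

This is a monotone formula of polynomial size, hence a path network. Every explanation of $g_1$ is proper, and so is every explanation of $g_2$.

Given ranks, take a world of least rank in $t$, and explanations of $g_1$ and $g_2$ that hold in it. Whenever both use the same block, let the second use the cheapest fault of that block. The faults counted twice then have total rank at most $\kappa(t)/k$. Thus $\hat\kappa(t)\le(1+1/k)\kappa(t)$.

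Every world in $t$ has at least $kN$ faults, and a world with exactly $kN$ exists if and only if the formula is satisfiable. Set all $2kN$ priors to $\epsilon=8^{-kN}$. In the satisfiable case $P(t)\ge\epsilon^{kN}$. Otherwise $P(t)\le4^{kN}\epsilon^{kN+1}\le\epsilon^{kN}/8$. ∎

## 5 Discussion

**The meaning of ignoring loops.** Adding the ranks of two parents treats their explanations as disjoint. Multiplying their probabilities gives a value between the probability of disjoint explanations and the probability of any explanations. Theorem 3 shows that this relation can be maintained through a whole network. Exactness makes its two ends coincide.

**Ranks and beliefs.** On fault networks, $\hat\kappa(t)=0$ if and only if $\kappa(t)=0$. So *Predict* always decides correctly whether $t$ is plausible, even on the hard networks of Theorem 4. Tractability comes from the correctness of the full rank. Neither algorithm needs to verify this property, and both keep their one-sided guarantees when it fails.

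**Open problems.** The main question is whether every exact fault network has an FPRAS. Our routing keeps a single world. At a conjunction of two large subnetworks, a polynomial algorithm appears to need two independent worlds, and we do not know how to produce them while preserving property (6) for both. Non-monotone networks and negative evidence also lie outside our results.

**Summary.** In a monotone network, if loops can be ignored when computing the order of magnitude of a query, then its probability can be approximated for real priors, however rare the query is. This takes polynomial time for path networks and quasi-polynomial time in general.
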